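\documentclass[reprint,onecolumn,amsmath,amssymb,aps,pre,nofootinbib]{revtex4-2}
\usepackage{amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sr}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the universality of mean-field dynamics in extended-context disordered kinetic Ising models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kinetic Ising models with a long context and zero-mean Gaussian couplings have been proposed as toy autoregressive sequence models. Their only design parameter is the covariance of the couplings across lags. We show that this covariance can be used to program the dynamics. Given any continuous vector field that points inward on the boundary of a ball, and any tolerance, we construct a lag covariance for which a readout of the token overlaps obeys the corresponding differential equation up to that tolerance. This holds for all time in the dynamical mean-field theory. With probability tending to one, it also holds in a single frozen network for a time exponential in the number of spins. Neither the prompt nor the readout depends on the realization of the couplings. It follows that the mean-field equations can be chaotic, and that a context of length $O(m)$ suffices to simulate a Turing machine on $m$ tape cells. The covariances are specially designed, and we do not estimate the large constants involved.
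\end{abstract}

\maketitle

\section{Introduction}

A theory of learning in autoregressive models needs sources of data that are simple enough to analyze and rich enough to be worth learning. With this aim, Zavatone-Veth and Pehlevan \cite{zvp} extended the fully asymmetric kinetic Sherrington-Kirkpatrick model \cite{cs,aguilera} to a context of $K$ tokens. Each token is a vector of $N$ spins, coupled to the token $k$ steps earlier by a zero-mean Gaussian matrix $\mathbf{J}_k$. The ensemble is specified by the $K\times K$ covariance $\Gamma$ of these matrices across lags. They derived a dynamical mean-field theory (DMFT) for the overlaps between tokens, and studied its stationary solutions for Gaussian and spherical spins. In the spherical case, they also showed how to work backward from a desired stationary autocorrelation to $\Gamma$.

How much can be tuned in this way? There are reasons to expect rather little. All sites are statistically identical, and the couplings store no patterns. The matrix $\Gamma$ must be positive semidefinite, and it acts in the same way at every time. One might therefore guess that these models can produce only colored noise. We show that, for Ising spins, the overlaps can instead be made to follow an arbitrary flow to arbitrary accuracy. They can be chaotic, and they can run a Turing machine whose tape is the context window. We also show that a finite network sustains this behavior for exponentially long times.

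The closest mean-field result we know is that of Beiran \emph{et al.} \cite{beiran}, who showed that low-rank networks with sufficiently many populations of neurons can approximate any flow. Here there is one population, and no low-rank or mean connectivity. Recent work has also shown that untrained sequence models are universal if a codebook, embedding, or soft prompt is chosen after the weights have been drawn \cite{lms,lah,hl}. In our setting, the prompt and readout are fixed before the weights are drawn, and every token is sampled at positive temperature. Finally, the classical proofs of DMFT for asymmetric couplings concern a fixed time horizon \cite{bag,ms}. We need a long-time statement that remains meaningful when the DMFT is itself chaotic.

\section{The model and its mean-field theory}

Given a prompt $\mathbf{s}_{1-K},\ldots,\mathbf{s}_0\in\{-1,+1\}^N$, tokens are generated for $t\geq1$ according to
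\begin{align}
p(\mathbf{s}_t\,|\,\mathbf{s}_{t-1},\ldots,\mathbf{s}_{t-K})=\prod_{i=1}^N\frac{\exp(s_{t,i}h_{t,i})}{2\cosh h_{t,i}},\qquad \mathbf{h}_t=\sum_{k=1}^K\mathbf{J}_k\mathbf{s}_{t-k}.
\end{align}
The couplings are drawn once. They are jointly Gaussian with mean zero and
\begin{align}
\E[(J_k)_{ij}(J_{k'})_{i'j'}]=N^{-1}\delta_{ii'}\delta_{jj'}\Gamma_{k,k'}.
\end{align}
We have absorbed the inverse temperature into $\Gamma$. We call the prompt a \emph{product prompt} if its $N$ sites are independent copies of one random vector in $\{-1,+1\}^K$, and are independent of the couplings.

The overlaps are $C^N_{t,t'}=\mathbf{s}_t\cdot\mathbf{s}_{t'}/N$. For any kernel $C$, write
\begin{align}
(\Gamma\star C)_{t,t'}=\sum_{k,k'=1}^K\Gamma_{k,k'}C_{t-k,t'-k'}.
\end{align}
The DMFT of Ref.~\cite{zvp} is the recursion
\begin{align}\label{eq:dmft}
C_{t,t'}=\E_{h\sim\mathcal{N}(0,\Gamma\star C)}[\tanh(h_t)\tanh(h_{t'})]
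\end{align}
for distinct $t,t'\geq1$, with $C_{t,t}=1$. For $t,t'\leq0$, $C$ is the correlation matrix of the prompt. The entries between prompt times and generated times vanish.

\section{Reverse-engineering arbitrary dynamics}

Let $\mathbb{B}$ be the closed unit ball in $\mathbb{R}^d$, with $d\geq2$. Let $V:\mathbb{B}^3\to\mathbb{R}^d$ be continuous, with $z\cdot V(z',z,z'')<0$ whenever $|z|=1$. Our target is a ring of $m$ cells coupled through $V$. The case $m=1$ is an ordinary flow in $\mathbb{B}$. A \emph{$\Delta$-orbit} is a Lipschitz curve in $\mathbb{B}^m$ such that, at almost every time,
\begin{align}
|\dot z_j-V(z_{j-1},z_j,z_{j+1})|\leq\Delta\qquad\text{for all }j\in\mathbb{Z}/m\mathbb{Z}.
\end{align}

A \emph{readout} is a map from the overlaps of a fixed number (at most $2K$) of consecutive tokens to $(\mathbb{R}^d)^m$, each coordinate of which is a ratio of two linear functions. We apply it to the most recent tokens at regularly spaced positions in the sequence. Assigning these values to regularly spaced times and interpolating linearly gives a curve $z$.

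\begin{theorem}\label{thm:main}
For every such $V$ and every $\Delta\in(0,1)$, there is a constant $M$ with the following property. For every $m\geq1$ there are a context length $K\leq Mm$, a lag covariance $\Gamma$, and a readout, such that for every $z^0\in\mathbb{B}^m$ some product prompt satisfies:
\begin{enumerate}
\item[(i)] The readout of the DMFT solution is a $\Delta$-orbit on $[0,\infty)$, and $\max_j|z_j(0)-z_j^0|\leq\Delta$.
\item[(ii)] With probability tending to one as $N\to\infty$, the same holds for the readout of $C^N$ on $[0,e^{cN}]$. Here $c>0$ is independent of $N$, but may depend on $m$.
\end{enumerate}
The readout starts after at most $Mm$ tokens, and one unit of time takes at most $Mm$ tokens. The correlation matrix of the prompt depends continuously on $z^0$.
\end{theorem}

We describe the construction in Section~\ref{sec:construction}, and give all proofs in the Appendices.

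\subsection{Must the correlations become stationary?}

Single trajectories of asymmetric networks are often chaotic while their statistics are stationary. With an extended context, the statistics can themselves be chaotic.

\begin{corollary}\label{cor:chaos}
There is a lag covariance $\Gamma$, with a readout that contains a rotating phase and a scalar $x$, for which the following holds. For every infinite sequence of signs $\sigma_0,\sigma_1,\ldots$, there is a product prompt whose DMFT solution has $\sigma_nx\geq1/10$ at the $n$-th turn of the phase, for all $n$.
\end{corollary}

In particular, the DMFT has solutions that approach neither a stationary nor a periodic state.

\subsection{Can a random network compute?}

A $\Delta$-orbit may drift away from the true orbit. For a flow that corrects its own errors, however, the approximation gives an exact simulation.

\begin{corollary}\label{cor:tm}
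For every Turing machine there is a constant $M$ such that, for every $m\geq3$, there are a lag covariance with $K\leq Mm$ and a readout with the following property. For each input on which the machine stays within $m$ tape cells, there is a product prompt for which the rounded readout displays the successive configurations of the machine. Each step takes at most $Mm$ tokens. This holds forever in the DMFT. For fixed $m$, it holds for $e^{cN}$ tokens in the finite network, with probability tending to one.
\end{corollary}

If the machine is universal, one ensemble runs every program that fits in its context, and the prompt selects the program.

\subsection{For how long does the mean-field theory hold?}

If the DMFT is chaotic, we cannot expect $C^N$ to stay close to one of its solutions for long. The overlaps do, however, continue to satisfy the equations. The following result holds for every lag covariance, and hence at every positive temperature.

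\begin{theorem}\label{thm:long}
Fix $K$, $\Gamma$, a lag $L$, and $\delta>0$. There is $c>0$ such that, for any prompts independent of the couplings, the following holds with probability tending to one. The kernel $C^N$ satisfies \eqref{eq:dmft} to within $\delta$ for all $1\leq t<t'\leq e^{cN}$ with $t'-t\leq L$, and $|C^N_{t,t'}|\leq\delta$ for $t\leq0<t'\leq L$.
\end{theorem}

\section{Construction of the lag covariance}\label{sec:construction}

\subsection{From filters to spectra}

Fix a period $P$, and call the times $t\equiv p\pmod P$ the $p$-th \emph{channel}. Let $G_0,\ldots,G_{P-1}$ be even, nonnegative trigonometric polynomials of degree at most $\ell$ on $\mathbb{R}/\mathbb{Z}$. By the Fej\'er-Riesz theorem, $G_D(\theta)=|\sum_{l=0}^{\ell}A_{D,l}e^{2\pi il\theta}|^2$ with real coefficients. Let $\mathbf{a}_{D,n}\in\mathbb{R}^K$ have the entry $A_{D,l}$ at lag $D+P(n+l)$, and zeros elsewhere. We take
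\begin{align}\label{eq:gamma}
\Gamma=\sum_{D=0}^{P-1}\sum_{n=1}^{n_*}\eta(1-\eta)^{n-1}\mathbf{a}_{D,n}\mathbf{a}_{D,n}^{\top},\qquad K=P(n_*+\ell+1).
\end{align}
For small $\eta$, the field in channel $p$ is nearly stationary, with a slowly varying power spectrum $\nu_p(\theta)$.

Suppose that a stationary Gaussian field has spectrum $\nu$ and variance $v=\int\nu$. By the Hermite expansion, the spins it generates have spectrum
\begin{align}\label{eq:F}
\F(\nu)=c_1(v)\nu+\Sr(\nu),\qquad \Sr(\nu)=c_0(v)+\sum_{n=3,5,\ldots}c_n(v)\nu^{*n}.
\end{align}
Here $*$ denotes convolution, $c_0(v)=\E\sech^2(\sqrt vZ)$, and $c_n(v)=[\E\tanh^{(n)}(\sqrt vZ)]^2/n!$ for odd $n$, with $Z$ standard normal. In Appendix~\ref{app:avg} we show that, up to an arbitrarily small error,
\begin{align}\label{eq:spec}
\dot\nu_p=-\nu_p+\sum_DG_D\,\F(\nu_{p-D}),
\end{align}
where one unit of time is $P/\eta$ tokens.

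\subsection{Warm-up: competing colors}

Choose $q$ disjoint frequency bands, which we call \emph{colors}, and let $G_0$ give them the same gain $\gamma$. The total power in a channel then adjusts until $\gamma c_1(v)\approx1$. The remaining variables are the fractions $r_1,\ldots,r_q$ of the power in each color. If weak filters $G_D$ inject color $\alpha$ at rate $I_\alpha$, then after a change of time scale
\begin{align}\label{eq:node}
\dot r_\alpha=I_\alpha-r_\alpha\sum_{\alpha'}I_{\alpha'}.
\end{align}
Each channel thus divides its inputs by their sum. With at least three colors, a network of such nodes can multiply as well as add, and so can approximate any vector field (Appendix~\ref{app:net}). This step is in the spirit of Smale's theorem on competing species \cite{smale}. We spread each color over a pseudorandom set of frequencies, so that the nonlinear terms in \eqref{eq:F} do not disturb the competition.

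\subsection{Breaking translation invariance}

The coupling between two channels in \eqref{eq:spec} depends only on their separation, so we cannot yet wire an arbitrary network. Delay systems that emulate networks overcome this with an externally imposed periodic modulation \cite{appeltant,stelzer}. Our model has none, and must generate its own.

We add a narrow \emph{mask} band with slightly lower gain than the colors. In a channel dominated by the colors, which we call \emph{active}, the mask stays weak. In a channel dominated by the mask, the cubic term in \eqref{eq:F} returns enough power to the band to sustain it. This raises $v$, lowers $c_1(v)$, and suppresses the colors. The prompt decides which channels are masked. We choose the active channels so that their separations are distinct, and each $G_D$ then controls one connection of the network in each cell (Appendix~\ref{app:spec}).

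\section{Conclusions}

We have shown that the lag covariance of a disordered kinetic Ising model can encode any inward-pointing flow to any accuracy, and any space-bounded computation exactly. The field variance in our construction can be made arbitrarily small, so that a typical spin is close to a fair coin. Moreover, the mean-field overlaps decay exponentially with lag (Appendix~\ref{app:decay}). The state of the computation is carried by the local statistics of the sequence.

These models can therefore serve as teachers with a prescribed latent dynamics. Our context lengths are far too large for simulation, and it would be useful to know how small $K$ can be. We have treated only deterministic targets and Ising spins. Whether thermal noise can drive a prescribed stochastic target, and whether the spherical model is also universal, remain open.

\appendix

\section{Networks of competing colors}\label{app:net}

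Set $q=d+1\geq3$. Identify $\mathbb{R}^d$ with the affine hull of the probability simplex in $\mathbb{R}^q$, in such a way that $\mathbb{B}$ lies in the interior of the simplex. Each cell $j$ contains nodes $i=1,\ldots,n_{\rm c}$, with states $r_{ij}$ in the simplex. They obey \eqref{eq:node} with inputs
\begin{align}\label{eq:inputs}
I_{ij,\alpha}=b+\sum_{i'\neq i}\ \sum_{e=-1}^{1}w^\alpha_{i,i',e}\,r_{i',j-e,\alpha},\qquad b>0,\quad w\geq0.
\end{align}

\begin{lemma}\label{lem:net}
There are $n_{\rm c}$, $b$, $w$, a tolerance $\Delta_1>0$, and continuous maps $r_i^*$ from $\mathbb{B}^3$ to the interior of the simplex, all independent of $m$, with the following property. Let $\max_j|z^0_j|\leq1-\Delta/2$. Suppose that the nodes start within $\Delta_1$ of $r_i^*(z^0_{j-1},z^0_j,z^0_{j+1})$, and obey \eqref{eq:node} and \eqref{eq:inputs} with errors at most $\Delta_1$. Then $z_j=r_{1j}$ is a $\Delta/2$-orbit that starts within $\Delta/2$ of $z^0$.
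\end{lemma}

\begin{proof}
Consider feedforward circuits driven by $(z',z,z'')\in\mathbb{B}^3$. The color-$\alpha$ input of a node is a positive constant plus a nonnegative combination of the color-$\alpha$ coordinates of $z',z,z''$ and of earlier nodes. At equilibrium, $r_\alpha=I_\alpha/\sum_{\alpha'}I_{\alpha'}$. A color-$\alpha$ output is a positive constant plus a nonnegative combination of the equilibrium values $r_\alpha$ of the nodes. Let $\mathcal{A}_\alpha$ be the set of strictly positive functions on $\mathbb{B}^3$ that are uniform limits of such outputs.

This set contains the positive constants, and is closed under positive combinations. It contains the $\alpha$-th coordinates of $z',z,z''$, because a node with inputs $z_\alpha+s$ copies $z$ as $s\to0$. Now take $f\in\mathcal{A}_\alpha$ and $f'\in\mathcal{A}_{\alpha'}$ with $\alpha'\neq\alpha$. Give a node the input $sf$ in color $\alpha$, $f'$ in color $\alpha'$, and $s$ in the other colors. Then $r_\alpha/s\to f/f'$, so $f/f'\in\mathcal{A}_\alpha$.

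For any two colors $\alpha,\alpha'$, possibly equal, there is a color $\alpha''$ different from both. Then $1/f'\in\mathcal{A}_{\alpha''}$, and hence $ff'\in\mathcal{A}_\alpha$. Thus $\mathcal{A}_\alpha$ contains all monomials in the $3q$ coordinates. By Bernstein approximation on the product of three simplices, it contains every positive continuous function.

Regard $V$ as a vector with $\sum_\alpha V_\alpha=0$, and choose $\lambda$ so that $V_\alpha+\lambda z_\alpha>0$ on $\mathbb{B}^3$. With these functions as inputs, \eqref{eq:node} is exactly $\dot z=V$. We feed node $1$ with circuit outputs that approximate them. We let $r_1^*=z$, and let the other $r_i^*$ be the equilibria of the circuit.

Next, multiply all inputs of the circuit nodes by a large factor $\Lambda$, which leaves the equilibria unchanged. Choose $b$ smaller than every constant input. Add one node whose only inputs are $b$. It stays within $O(\Delta_1+\Delta_1/b)$ of $r^*=(1/q,\ldots,1/q)$, and supplies the rest of the constant inputs. The network now has the form \eqref{eq:inputs}.

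While all $z_j$ lie in $\mathbb{B}$, the equilibria move at a speed bounded independently of $\Lambda$. Each circuit node relaxes toward its normalized input at a rate of order $\Lambda$. By induction along the circuit, every node stays within $O(\Lambda^{-1}+\Delta_1+\Delta_1/b)$ of its equilibrium. We can therefore make $|\dot z_j-V|$ smaller than both $\Delta/2$ and the inward margin of $V$. The second bound prevents any $z_j$ from reaching the boundary of $\mathbb{B}$.
\end{proof}

\section{The spectral dynamics}\label{app:spec}

We now realize the network of Lemma~\ref{lem:net} by \eqref{eq:spec}, allowing an error of supremum norm at most $\Delta_2$ on the right-hand side. All spectra are even and continuous.

We choose small parameters $\eps,\kappa,\vartheta,\Delta_2$, in this order. Constants in $O(\cdot)$ depend only on the network, and those in $O_\eps(\cdot)$ also on $\eps$. We write $o(1)$ for terms that vanish with $\vartheta$ and $\Delta_2$. None of these depends on $m$. For small $v$,
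\begin{align}\label{eq:small}
c_0,c_1=1+O(v),\quad c_1'=-2+O(v),\quad c_3=\tfrac23+O(v),\quad \sum_{n\geq5}nc_nv^{n-5}=O(1).
\end{align}
The last bound follows from $\sum_nn(n-1)\cdots(n-4)c_nv^{n-5}=\E[\tanh^{(5)}(\sqrt vZ)^2]$.

\subsection{Choosing the filters}

Let $P_0=2^{n_{\rm c}+2}$ and $P=mP_0$. Node $i$ of cell $j$ is the active channel $jP_0+2^i$. All other channels are masked. Assign the weight $w^\alpha_{i,i',e}$ to the displacement $D=2^i-2^{i'}+eP_0\bmod P$, and let $w_D^\alpha$ be the total weight assigned to $D$. The differences $2^i-2^{i'}$ with $i\neq i'$ are distinct and nonzero modulo $P_0$. The couplings between active channels are therefore exactly those in \eqref{eq:inputs}.

The mask band is $B_0=[-\eps^6,\eps^6]$. Put $\zeta=b\kappa\eps$, and let $B'$ be the set of $\theta\in[-\frac12,\frac12]$ for which the fractional part of $Q\theta^2$ is at most $4q\zeta$. By van der Corput's lemma, $\int e^{2\pi i(nQ\theta^2-\tau\theta)}d\theta\to0$ as $Q\to\infty$, uniformly in $\tau$, for each $n\neq0$. Hence $|B'|\to4q\zeta$, and the nonzero Fourier modes of $1_{B'}$ tend to zero uniformly. For large $Q$, Parseval's identity then gives
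\begin{align}\label{eq:pseudo}
\Vert\widehat{1_{B'}}\Vert_{\ell^3}=O(\zeta).
\end{align}
Inside $B'\setminus B_0$, choose disjoint symmetric sets $B_1,\ldots,B_q$ of measure $\zeta$, each a finite union of closed arcs. Call their union $B$.

For each $\alpha=0,\ldots,q$, choose a closed symmetric \emph{core} in the interior of $B_\alpha$ that omits measure at most $\vartheta$. Choose an even trigonometric polynomial $\chi_\alpha$ with $\vartheta\leq\chi_\alpha\leq1$, such that $\chi_\alpha\geq1-\vartheta$ on the core and $\chi_\alpha\leq2\vartheta$ off $B_\alpha$. Let $\ell$ bound the degrees. With $\gamma=1/c_1(\eps)$ and $\gamma_0=(1-\eps^2/10)\gamma$, we set
\begin{align}
G_0=\gamma_0\chi_0+\gamma\sum_{\alpha=1}^q\chi_\alpha,\qquad G_D=\kappa\sum_{\alpha=1}^qw_D^\alpha\chi_\alpha\quad(D\neq0).
\end{align}
The number and size of the nonzero filters are bounded independently of $m$.

\subsection{A trapping region}

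Write $v_p=\int\nu_p$, $y_p=\int_{B_0}\nu_p$, $x_{p,\alpha}=\int_{B_\alpha}\nu_p$, and $x_p=\sum_{\alpha\geq1}x_{p,\alpha}$. Let $\U$ be the following open set of spectra. In every channel, $\nu_p>0$ everywhere, and $\nu_p<\kappa$ on the closure of the complement of the bands. In active channels,
\begin{align}\label{eq:act}
|x_p-\eps|<\eps^3,\qquad \nu_p<30\eps^{-2}\text{ on }B_0,\qquad \nu_p<2x_{p,\alpha}/\zeta\text{ on }B_\alpha\quad(\alpha\geq1).
\end{align}
In masked channels, with $f=\nu_p1_{B_0}/y_p$ and $f_0=1_{B_0}/|B_0|$,
\begin{align}\label{eq:mask}
\frac{\eps^2}{20}<y_p-\eps<\eps^2,\quad f<15f_0\text{ on }B_0,\quad f>\frac{f_0}{3}\text{ on its core},\quad \nu_p<\eps^{-6}\text{ on }B.
\end{align}
We show that the velocity points strictly inward whenever one of these inequalities becomes an equality in $\overline\U$.

If $\nu_p(\theta)=0$, then $\dot\nu_p(\theta)\geq\vartheta/2-\Delta_2>0$. Off the bands, $\dot\nu_p=-\nu_p+o(1)$. This settles the first two conditions. On a band, we may replace its cutoff by one and the other cutoffs by zero. Up to $o(1)$, this gives an upper bound on $\dot\nu_p$, which is an equality on the core and after integration over the band. We write $\leq_*$ for such a bound. Then
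\begin{align}
\dot\nu_p&\leq_*[\gamma_0c_1(v_p)-1]\nu_p+\gamma_0\Sr(\nu_p)&&\text{on }B_0,\label{eq:onmask}\\
\dot\nu_p&\leq_*[\gamma c_1(v_p)-1]\nu_p+\gamma\Sr(\nu_p)+\kappa\sum_Dw_D^\alpha\F(\nu_{p-D})&&\text{on }B_\alpha.\label{eq:oncolor}
\end{align}

We next estimate the sources. In an active channel, $v_p=x_p+O(\eps^4)$ and
\begin{align}
\nu_p\leq\kappa+30\eps^{-2}1_{B_0}+(3\eps/\zeta)1_{B'}.
\end{align}
By \eqref{eq:pseudo} and $\Vert\widehat{1_{B_0}}\Vert_{\ell^3}^3\leq|B_0|^2$, the Fourier coefficients of the right-hand side have $\ell^3$ norm $O(\eps)$. Hence $\Vert\nu_p^{*3}\Vert_\infty=O(\eps^3)$, and
\begin{align}\label{eq:srcact}
\Sr(\nu_p)=1+O(\eps)\qquad\text{in active channels}.
\end{align}
In a masked channel, $\nu_p$ is $O_\eps(1)$ and has mass $O_\eps(\kappa)$ outside $B_0$. Discarding that mass changes $v_p$ and $\Sr(\nu_p)$ by $O_\eps(\kappa)$. By \eqref{eq:small},
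\begin{align}\label{eq:srcmask}
\Sr(\nu_p)=c_3y_p^3\big[f^{*3}+O(\eps^2)/|B_0|\big]=O(\eps^{-3})\qquad\text{in masked channels}.
\end{align}

\subsection{Masked channels}

We use an elementary inequality. If $X,Y$ are independent and symmetric with values in $[-1,1]$, and $|\theta|\leq1$, then
\begin{align}\label{eq:half}
\mathbb{P}(|X+Y-\theta|\leq1)\geq1/2.
\end{align}
To see this, take $\theta\geq0$ and condition on the absolute values $a\geq a'$. The four values $\pm a\pm a'$ are equally likely, and $a-a'$ always qualifies. If $a+a'$ does not, then $a'>\theta$, and $a'-a$ qualifies.

By \eqref{eq:half}, $\phi=\int_{B_0}f^{*3}$ lies in $[\frac12,1]$. Also, $f_0/2\leq f_0*f'*f''\leq f_0$ on $B_0$ for any even probability densities $f',f''$ supported there. After a change of size $o(1)$ in $L^1$ that preserves $f\leq15f_0$, we can write $f=\frac13f_0+\frac23f'$ with $f'$ such a density. In the expansion of $f^{*3}$, the terms containing $f_0$ have total weight $19/27$. The remaining term is at most $\frac49\Vert f\Vert_\infty$. Thus, on $B_0$ and up to $o(1)$,
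\begin{align}\label{eq:cone}
\frac{19}{54}f_0\leq f^{*3}\leq\Big(\frac{19}{27}+\frac49\cdot15\Big)f_0=\frac{199}{27}f_0.
\end{align}
Equations \eqref{eq:onmask} and \eqref{eq:srcmask} give
\begin{align}
\dot f\leq_*\gamma_0c_3y_p^2\big[f^{*3}-\phi f+O(\eps^2)f_0\big],\qquad
\frac{\dot y_p}{y_p}=-\frac{\eps^2}{10}-2(y_p-\eps)+\frac23\phi\eps^2+O(\eps^3).
\end{align}
Since $19/54>1/3$ and $199/27<15/2$, both bounds on $f$ are preserved. The second expression is at least $\frac{2}{15}\eps^2+O(\eps^3)$ when $y_p-\eps=\eps^2/20$. It is negative when $y_p-\eps=\eps^2$.

Finally, $\gamma c_1(v_p)-1\leq-\eps^2/11$ in a masked channel. The last term of \eqref{eq:oncolor} is $O(1)$, because $\kappa\eps/\zeta=1/b$. At a point of $B$ where $\nu_p=\eps^{-6}$, we therefore have $\dot\nu_p\leq-\eps^{-4}/11+O(\eps^{-3})<0$.

\subsection{Active channels}

Here $\gamma_0c_1(v_p)-1=-\eps^2/10+O(\eps^3)$. At a point of $B_0$ where $\nu_p=30\eps^{-2}$, this gives $\dot\nu_p\leq-2+O(\eps)$. Masked channels contribute $O_\eps(\kappa)$ to \eqref{eq:oncolor}, so on $B_\alpha$
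\begin{align}\label{eq:lin}
\dot\nu_p\leq_*[\gamma c_1(v_p)-1]\nu_p+\kappa\sum_{D:\,p-D\text{ active}}w_D^\alpha c_1(v_{p-D})\nu_{p-D}+1+O(\eps).
\end{align}
The band averages $x_{p,\alpha}/\zeta$ satisfy this with equality. Suppose that $\nu_p(\theta)-2x_{p,\alpha}/\zeta$ vanishes in one active channel. It is nonpositive in the others, so its derivative is at most $-1+O(\eps)$.

Put $r_{p,\alpha}=x_{p,\alpha}/x_p$. Integrating \eqref{eq:lin} gives
\begin{align}\label{eq:masses}
\dot x_{p,\alpha}=[\gamma c_1(v_p)-1]x_{p,\alpha}+\kappa\eps\,[I_{p,\alpha}+O(\eps)],
\end{align}
with $I$ as in \eqref{eq:inputs}. If $x_p=\eps\pm\eps^3$, then $\dot x_p=\mp2\eps^4[1+O(\eps)]+O(\kappa)$. This verifies the last condition. The first term of \eqref{eq:masses} cancels in the ratios, leaving
\begin{align}\label{eq:ratio}
\kappa^{-1}\dot r_{p,\alpha}=I_{p,\alpha}-r_{p,\alpha}\sum_{\alpha'}I_{p,\alpha'}+O(\eps).
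\end{align}
We choose $\eps$ so that this error is at most $\Delta_1$.

\subsection{Choosing the prompt}

Replace $z^0$ by $(1-\Delta/2)z^0$, and let $r_p^*$ be the initial node states in Lemma~\ref{lem:net}. Their coordinates are bounded away from zero. Define
\begin{align}
\tilde\nu_p=\frac{\eps}{\zeta}\sum_{\alpha=1}^qr^*_{p,\alpha}\chi_\alpha\quad(p\text{ active}),\qquad
\tilde\nu_p=\Big(\eps+\frac{\eps^2}{2}\Big)\frac{\chi_0}{|B_0|}\quad(p\text{ masked}).
\end{align}
Independently for each site and channel, draw a stationary Gaussian sequence with spectrum $\tilde\nu_p$. Draw the prompt spins independently given these fields, with means equal to their hyperbolic tangents. This is a product prompt. Its correlations depend continuously on $z^0$. They vanish between channels and at lags greater than $P\ell$, and have spectrum $\F(\tilde\nu_p)$ in channel $p$.

The corresponding field spectrum is $\nu_p^0=\sum_DG_D\F(\tilde\nu_{p-D})$. This is $\tilde\nu$ plus the velocity of \eqref{eq:spec} at $\tilde\nu\in\U$, so the estimates above apply. In active channels, $\nu_p^0\leq_*\eps r^*_{p,\alpha}/\zeta+O(1)$ on $B_\alpha$, and $\nu_p^0\leq2$ on $B_0$. In masked channels, $\nu_p^0\leq_*[\eps+\eps^2/2+O(\eps^3)]f_0$ on $B_0$, and $\nu_p^0=O(\eps^{-3})$ on $B$. In all channels, $\nu_p^0\geq\vartheta/2$, and $\nu_p^0=o(1)$ off the bands. Hence $\nu^0\in\U$, with a margin independent of $m$ and $z^0$. Its ratios are $r_p^*+O(\kappa)$.

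\subsection{Summarizing the spectral dynamics}

Considering the first exit time from $\U$, and combining \eqref{eq:ratio} with Lemma~\ref{lem:net}, we have proved the following.

\begin{lemma}\label{lem:spec}
There is $\Delta_2>0$, independent of $m$ and $z^0$, with the following property. Let a piecewise $C^1$ curve of spectra start within $\Delta_2$ of $\nu^0$ in supremum norm. Suppose that it obeys \eqref{eq:spec} with error at most $\Delta_2$ for as long as it remains in $\overline\U$. Then it never leaves $\U$. After time is multiplied by $\kappa$, the ratios in the channels $jP_0+2$ form a $\Delta/2$-orbit that starts within $\Delta$ of the original $z^0$.
\end{lemma}

\section{Decay of correlations}\label{app:decay}

We need a bound on long-lag correlations that is uniform in $\eta$ and $P$. For use in Appendix~\ref{app:long}, we allow an additional frozen field $H_t$, independent of a Gaussian field $g\sim\mathcal{N}(0,\Sigma)$. Put $f_t(x)=\E\tanh(x+g_t)$. Consider spins generated by $H+g$. By the Hermite expansion, their covariance given $H$, averaged over $H$, is
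\begin{align}\label{eq:Phi}
\Phi(\Sigma)_{t,t'}+\delta_{t,t'}\E\sech^2(H_t+g_t),\qquad
\Phi(X)_{t,t'}=\sum_{n\geq1}\frac{\E[f_t^{(n)}(H_t)f_{t'}^{(n)}(H_{t'})]}{n!}X_{t,t'}^n.
\end{align}
We regard the coefficients of $\Phi$ as fixed. They are positive semidefinite kernels, so the Schur product theorem gives
\begin{align}\label{eq:schur}
0\preceq X\preceq\lambda\Sigma,\ \lambda\leq1\quad\Longrightarrow\quad0\preceq\Phi(X)\preceq\lambda\Phi(\Sigma).
\end{align}
The DMFT is the case $H=0$.

\begin{lemma}\label{lem:decay}
Let $\Gamma=\sum_r\mathbf{a}_r\mathbf{a}_r^\top$, where each $\mathbf{a}_r$ is supported on a progression of step $P$ and length $\ell+1\geq2$. Let the time axis be $\mathbb{Z}$, or a prompt followed by an interval of generated times. Let $C\succeq0$ have diagonal at most one. Assume that $C$ vanishes between channels, between prompt and generated times, and within the prompt at lags greater than $P\ell$.

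Suppose that on generated times $C$ equals \eqref{eq:Phi} with $\Sigma=\Gamma\star C$, and that $\E\sech^2(H_t+g_t)\geq\sigma_0>0$. Then there is $\rho<1$, depending only on $\ell$ and $\sigma_0$, such that $\Phi(\Gamma\star C)\preceq\rho C$ on generated times, and $|C_{t,t'}|\leq\rho^j$ whenever $|t-t'|>jP\ell$.
\end{lemma}

\begin{proof}
Set $R^0=C$. Let $R^{j+1}=\Phi(\Gamma\star R^j)$ on generated times, and zero elsewhere. By induction, $0\preceq R^j\preceq C$, and $R^j$ agrees with $C$ at lags greater than $jP\ell$.

An $n$-window is a set of at most $n$ consecutive times in one channel. Let $\Lambda_n\geq1$ bound the norm of $C$ on every $n$-window. Suppose that $R^j\preceq\lambda C$ on all $(n+\ell)$-windows. Then $\Gamma\star R^j\preceq\lambda\,\Gamma\star C$ on all $n$-windows. By \eqref{eq:schur}, $R^{j+1}\preceq\lambda(C-\sigma_0I)$ on their generated parts, so $R^{j+1}\preceq\lambda(1-\sigma_0/\Lambda_n)C$ on them. Therefore
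\begin{align}
R^j_{t,t}\leq\lambda_j=\prod_{i=0}^{j-1}\Big(1-\frac{\sigma_0}{\Lambda_{1+i\ell}}\Big).
\end{align}
Thus $|C_{t,t'}|\leq\lambda_j$ at lags greater than $jP\ell$. Summing over a row shows that we may replace $\Lambda_n$ by $1+2\ell\sum_{j<n}\lambda_j$.

Start with $\Lambda_n=n$. This gives $\lambda_j\to0$, and hence a new bound $\Lambda_n=o(n)$. That gives $\lambda_j=O(j^{-2})$, and hence a constant bound $\Lambda$. All these bounds depend only on $\ell$ and $\sigma_0$. Both claims follow with $\rho=1-\sigma_0/\Lambda$.
\end{proof}

\section{From the DMFT to the spectral dynamics}\label{app:avg}

\subsection{Averaging over the fast time}

Take $\Gamma$ from \eqref{eq:gamma}, with the filters and prompt of Appendix~\ref{app:spec}. Let $C$ be either the DMFT solution or $C^N$, and put $\Sigma=\Gamma\star C$. Only entries within a channel will be used. Define
\begin{align}
Y_{t,t'}=\sum_D\sum_{l,l'=0}^{\ell}A_{D,l}A_{D,l'}C_{t-D-Pl,\,t'-D-Pl'}.
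\end{align}
Then $\Sigma_{t,t'}=\sum_{n=1}^{n_*}\eta(1-\eta)^{n-1}Y_{t-Pn,t'-Pn}$. Both $Y$ and $\Sigma$ are bounded independently of $m,\eta,n_*$. For $t,t'\geq1$, we have the exact identity
\begin{align}\label{eq:euler}
\frac{\Sigma_{t+P,t'+P}-\Sigma_{t,t'}}{\eta}=-\Sigma_{t,t'}+Y_{t,t'}-(1-\eta)^{n_*}Y_{t-Pn_*,t'-Pn_*}.
\end{align}

Fix $L>2\ell$, and let $t_0=P(L+\ell+2)$. For $0\leq p<P$ and $n\geq0$, define
\begin{align}\label{eq:readout}
\nu_p(\theta;n\eta)=\sum_{|\tau|\leq L}\Sigma_{t,t-P|\tau|}\,e^{2\pi i\tau\theta},\qquad t=t_0+nP+p,
\end{align}
and interpolate linearly in time. Assume the following, up to the time under consideration:
\begin{enumerate}
\item[(a)] The prompt correlations are within $\delta$ of their means, and \eqref{eq:dmft} holds to within $\delta$ at lags up to $PL$.
\item[(b)] $|C_{t,t-P\tau}|\leq\lambda$ for $L-\ell<\tau\leq L+\ell$.
\end{enumerate}

Suppose that $\nu(n\eta)\in\overline\U$. By \eqref{eq:euler}, shifting both indices of $\Sigma$ by $O(L)$ periods changes it by $O(L\eta)$. By Gaussian interpolation, the right-hand side of \eqref{eq:dmft} is Lipschitz in the covariance. Consider an entry of $C$ that appears in $Y_{t,t-P\tau}$, in channel $p-D$ and at lag $Pj$. If $|j|\leq L$, it equals the $j$-th Fourier coefficient of $\F(\nu_{p-D})$ up to $O_L(\eta)+\delta$. If $|j|>L$, that coefficient is zero and the entry is at most $\lambda$. The second case affects only $O(\ell)$ values of $\tau$.

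The right-hand side of \eqref{eq:spec} also has $O(\ell)$ modes with $|\tau|>L$, which are absent from \eqref{eq:readout}. By (b), each is $O(\lambda)+O_L(\eta+\delta)$. Finally, $\nu$ changes by $O_L(\eta)$ within one step. Thus \eqref{eq:spec} holds in supremum norm with error
\begin{align}\label{eq:error}
O(\lambda)+O_L\big(\eta+\delta+(1-\eta)^{n_*}\big).
\end{align}
Here the constants depend on the filters but not on $m$, and the first does not depend on $L$. At $n=0$, all but $O(L)$ terms in the sum defining $\Sigma$ involve only the prompt. Hence $\nu(0)-\nu^0$ is also bounded by \eqref{eq:error}.

\subsection{Summarizing the construction}

We now prove Theorem~\ref{thm:main}. The DMFT solution satisfies (a) with $\delta=0$. Since $\Sigma$ is uniformly bounded, Lemma~\ref{lem:decay} applies with $\rho$ independent of $m,\eta,n_*$. Choose $\lambda$ so that the first term of \eqref{eq:error} is below $\Delta_2/3$. Choose $L$ so that the lemma gives (b) with $\lambda/2$ in place of $\lambda$. Then choose $\eta$, and finally $n_*\geq L$, so that the second term is below $\Delta_2/3$ when $\delta=0$.

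Lemma~\ref{lem:spec} now applies. The readout consists of the ratios $x_{p,\alpha}/x_p$ in the channels $jP_0+2$, computed from \eqref{eq:readout}. For small $\eta$, linear interpolation of these ratios turns the $\Delta/2$-orbit into a $\Delta$-orbit. The quantities $K$, $t_0+P$, and $P/(\kappa\eta)$ are fixed multiples of $m$. This proves (i).

For (ii), fix $m$. We claim that (b) holds for any overlap kernel whose prompt correlations are sufficiently accurate, and which satisfies the conclusions of Theorem~\ref{thm:long} with a sufficiently large lag and small tolerance. Otherwise, take a sequence of counterexamples with lags tending to infinity and tolerances tending to zero. If the offending times stay bounded, a subsequence converges to the DMFT solution. If they do not, a translated subsequence converges to a solution of \eqref{eq:dmft} on $\mathbb{Z}$. (We halve $c$ to stay away from the final time.) In either case, the entries within channels satisfy the hypotheses of Lemma~\ref{lem:decay}. This gives the bound $\lambda/2$, a contradiction.

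By Theorem~\ref{thm:long} and the law of large numbers for the prompt, $C^N$ therefore satisfies (a) and (b) for exponentially many tokens, with any fixed $\delta>0$ and with probability tending to one. Lemma~\ref{lem:spec} gives (ii). \qed

\section{Exponentially long times}\label{app:long}

Here we prove Theorem~\ref{thm:long}. The difficulty is that, at late times, the context depends on the couplings. We show that this dependence acts only through the conditional mean of future tokens, and that a small mean stays small.

We write $\langle\mathbf{x},\mathbf{y}\rangle=\mathbf{x}\cdot\mathbf{y}/N$ and $|\mathbf{x}|^2=\langle\mathbf{x},\mathbf{x}\rangle$, and $o(1)$ now refers to $N\to\infty$. If $\Gamma=\sum_r\mathbf{a}_r\mathbf{a}_r^\top$, then $\mathbf{J}_k=\sum_ra_{r,k}\mathbf{W}_r$, where the $\mathbf{W}_r$ have independent $\mathcal{N}(0,1/N)$ entries. With probability tending to one, all $\Vert\mathbf{W}_r\Vert\leq3$. We generate spins as $s_{t,i}=\sign(h_{t,i}+\omega_{t,i})$, with independent logistic noise $\omega$.

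A \emph{run} from a context $\mathbf{x}$ is either a path of fixed length, or two such paths that coincide up to a fixed time and use independent noise afterward. In the second case, $\Gamma\star C$ is defined using predecessors along each path. We write $\E_{\mathbf{x}}$ for the average over the noise at fixed couplings.

\subsection{Concentration over the thermal noise}

\begin{lemma}\label{lem:conc}
Suppose that $\Vert\mathbf{W}_r\Vert\leq3$. Consider a bounded function of a run with a fixed modulus of continuity in $|\cdot|$. For every $\delta>0$ and large $N$, it is within $\delta$ of its mean except with probability $e^{-cN}$, uniformly in $\mathbf{W}$ and $\mathbf{x}$. Moreover, $\E_{\mathbf{x}}\mathbf{s}_t$ has a modulus of continuity in $\mathbf{x}$ that is independent of $N$.
\end{lemma}

\begin{proof}
We use Marton's inequality \cite{marton}: a law with relative entropy $D$ with respect to a product measure on $\{-1,+1\}^N$ can be coupled to it with an expected fraction of disagreements at most $\sqrt{D/2N}$. Two product kernels with fields $\mathbf{h},\mathbf{h}'$ can be coupled with an expected fraction at most $|\mathbf{h}-\mathbf{h}'|$.

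Condition the run on an event of probability at least $e^{-cN}$. The expected conditional relative entropy of each token is then at most $cN$. Couple it to an unconditioned run, one token at a time. The distances $d_t=\E|\mathbf{s}_t-\mathbf{s}_t'|$ satisfy $d_t^2=O(\sqrt c+\sum_kd_{t-k})$, so they vanish as $c\to0$. For small $c$, the function therefore cannot exceed its mean by $\delta$ throughout the event, nor fall below it by $\delta$. The same recursion, with $c=0$ and two different contexts, proves the last claim.
\end{proof}

\subsection{Averaging over the disorder}

We use Gaussian conditioning, as in Ref.~\cite{bolthausen}. Start from a context independent of the couplings. Apply Gram-Schmidt to the tokens in order, context first, to obtain $\mathbf{e}_1,\mathbf{e}_2,\ldots$. If a token is already in the span, add a new unit vector by a fixed rule. Each $\mathbf{e}_u$ is determined by the noise and the images of earlier vectors. The images $\bm\xi_{r,u}=\mathbf{W}_r\mathbf{e}_u$ are therefore independent standard Gaussian vectors, independent of the noise. The fields at site $i$ are $T\xi_i$, where the bounded random matrix $T$ satisfies $TT^\top=\Gamma\star C^N$.

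Let $\varphi$ be bounded and Lipschitz, and let $y_i$ be any deterministic data. Hoeffding's inequality and a finite net of bounded matrices $T$ give
\begin{align}\label{eq:lln}
\mathbb{P}\Big(\sup_T\Big|\frac1N\sum_i\big[\varphi(y_i,T\xi_i,\omega_i)-\E\varphi(y_i,T\xi_i,\omega_i)\big]\Big|>\delta\Big)\leq e^{-cN}
\end{align}
for large $N$, with $c$ independent of $y$. Since $\omega$ has a bounded density, the sign functions that define the spins can be approximated by Lipschitz functions. Thus the overlaps of any run from the prompt satisfy the DMFT equations up to $o(1)$, in probability. Taking $y$ to be the prompt shows that the mixed overlaps are $o(1)$.

For a general context $\mathbf{x}$, define
\begin{align}
\bm\mu_t=\E_{\mathbf{x}}\mathbf{s}_t,\qquad \mathbf{H}_t=\sum_k\mathbf{J}_k\bm\mu_{t-k},\qquad \hat C_{t,t'}=\E_{\mathbf{x}}\langle\mathbf{s}_t-\bm\mu_t,\mathbf{s}_{t'}-\bm\mu_{t'}\rangle.
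\end{align}
Let $g\sim\mathcal{N}(0,\Gamma\star\hat C)$, let $H$ have the empirical law of the sites of $\mathbf{H}$, and define $f_t$ as in Appendix~\ref{app:decay}.

\begin{lemma}\label{lem:frozen}
Fix the shape of the run. With probability tending to one, uniformly over all $2^{KN}$ contexts, $|\bm\mu_t-f_t(\mathbf{H}_t)|=o(1)$ and $\hat C$ equals \eqref{eq:Phi} up to $o(1)$ on generated times.
\end{lemma}

\begin{proof}
It suffices to show that, for each bounded Lipschitz $\varphi$,
\begin{align}\label{eq:disc}
\max_{\mathbf{x}}\Big|\frac1N\sum_i\big[\E_{\mathbf{x}}\varphi(\mu_i,H_i,h_i-H_i,\omega_i)-\E\varphi(\mu_i,H_i,g,\omega)\big]\Big|\to0
\end{align}
in probability, with $\omega$ independent of $g$. Indeed, the claims follow by approximating the test functions $s_ts_{t'}$ and $[\mu_t-f_t(H_t)][s_t-f_t(H_t)]$, using a finite net for the variance in $f_t$.

Suppose that, along a subsequence, \eqref{eq:disc} exceeds $2\delta$ with probability bounded below. Then some deterministic $\mathbf{x}$ has discrepancy greater than $2\delta$ on an event $\mathcal{E}$, depending only on $\mathbf{W}$, with $\mathbb{P}(\mathcal{E})\geq e^{-KN}$. We may assume that $\Vert\mathbf{W}_r\Vert\leq3$ on $\mathcal{E}$.

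Generate $2n$ runs from $\mathbf{x}$ with independent noise. Apply Gram-Schmidt to $\mathbf{x}$, and then to the runs in turn. Let $\Xi_a$ collect the new Gaussian images and the noise of run $a$, and let $\Xi_0$ collect the images for $\mathbf{x}$. These arrays are independent. After conditioning on $\mathcal{E}$, their joint relative entropy is at most $KN$. By the chain rule, there is an $a>n$ for which the conditional relative entropy of $\Xi_a$, given the earlier arrays, is at most $KN/n$.

Let $\hat{\bm\mu}$ and $\hat{\mathbf{H}}$ be the averages of the tokens and fields over the first $n$ runs. They are functions of the earlier arrays. Consider the event in \eqref{eq:lln} for $\Xi_a$, with $y=(\hat\mu,\hat H)$. By the entropy inequality, its probability given $\mathcal{E}$ is at most $(KN/n+\log2)/(cN)$. Here $c$ does not depend on $n$.

Given $\mathbf{W}$, the runs are still independent and identically distributed. Hence $\hat{\bm\mu}-\bm\mu$ and $\hat{\mathbf{H}}-\mathbf{H}$ are $O(n^{-1/2})$ in root mean square. Let $\Pi$ project onto the span of the vectors that precede run $a$, so that $\Pi\hat{\bm\mu}_t=\hat{\bm\mu}_t$. The rank of $\Pi$ is independent of $N$, so Lemma~\ref{lem:conc} gives $\Pi(\mathbf{s}_t-\bm\mu_t)=o(1)$ in run $a$. Therefore
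\begin{align}
\mathbf{s}_t-\Pi\mathbf{s}_t=\mathbf{s}_t-\bm\mu_t+O(n^{-1/2})+o(1).
\end{align}
The fields generated by the left-hand side are $T\xi_i$, with $\xi$ taken from $\Xi_a$. Up to errors of the same order, $T\xi=h-H$ and, by Lemma~\ref{lem:conc}, $TT^\top=\Gamma\star\hat C$. The expected discrepancy on $\mathcal{E}$ is thus at most $\delta$, plus a term that vanishes as $N\to\infty$ and then $n\to\infty$. This is a contradiction.
\end{proof}

\subsection{Stability of a small mean}

We need two properties of the matrices, each of which holds with probability tending to one.

First, let a homogeneous noncommutative polynomial of fixed degree $j\geq1$ in the $\mathbf{W}_r$, without transposes, have coefficients of $\ell^2$ norm at most one. Its operator norm is at most a universal constant times $\sqrt j$. Indeed, norms of polynomials in independent real Gaussian matrices converge almost surely to their values in a free circular system \cite{schultz}. There, the stated bound is Theorem 1.3 of Ref.~\cite{ks}. A finite net gives uniformity in the coefficients.

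Second, for each nonconstant monomial $w$ in the $\mathbf{W}_r$ and each $\delta'>0$, there is $\delta''>0$ such that
\begin{align}\label{eq:sparse}
\Vert1_Sw1_S\Vert\leq\delta'\qquad\text{for every set $S$ of at most $\delta''N$ sites}.
\end{align}
To see this, note that orthogonal invariance gives $\E w=(N^{-1}\E\operatorname{tr}w)I=o(1)$. On $\{\Vert\mathbf{W}_r\Vert\leq3\}$, each matrix element of $w$ between unit vectors is Lipschitz. Gaussian concentration bounds its deviations by $e^{-cN}$. For small $\delta''$, this survives a union bound over the sets $S$ and nets of unit vectors supported on them.

From now on, fix couplings for which these properties and the conclusions of the previous subsection hold. We may argue along subsequences of $N$ and of contexts on which $\hat C$ and the law of $H$ converge. For a single path, the limit satisfies Lemma~\ref{lem:decay} with $P=1$, $\ell=K$, and a zero prompt block. The fields have bounded mean square, so $\sigma_0$ and $\rho$ depend only on $K$ and $\Gamma$.

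\begin{lemma}\label{lem:stable}
There are $L_0\geq K$, $M_0\geq1$, and $\delta_0>0$, depending only on $K$ and $\Gamma$, with the following property. Fix $\delta\leq\delta_0$ and a time $u$. For large $N$ and every context, suppose that $|\bm\mu_t|\leq\delta$ on $(u-K,u]$. Then $|\bm\mu_t|\leq M_0\delta$ on $(u,u+L_0]$, and $|\bm\mu_t|\leq\delta/2$ at the last $K$ of these times.
\end{lemma}

\begin{proof}
Let $b_t$ be the limit of $\E f_t'(H_t)$, and put $(\mathcal{L}R)_{t,t'}=b_tb_{t'}(\Gamma\star R)_{t,t'}$ on generated times. The first term of \eqref{eq:Phi} and Lemma~\ref{lem:decay} give $\mathcal{L}\hat C\preceq\Phi(\Gamma\star\hat C)\preceq\rho\hat C$. Also $\hat C\succeq\sigma_0I$ on generated times, so $(\mathcal{L}^jI)_{t,t}\leq\rho^j/\sigma_0$.

Define the causal propagator by $\mathbf{U}_{t,t'}=\delta_{t,t'}I+b_t\sum_k\mathbf{J}_k\mathbf{U}_{t-k,t'}$. It is a polynomial in the $\mathbf{W}_r$, whose terms have degree $j\geq(t-t')/K$. Let $E_{t'}$ be the kernel with a single unit entry at $(t',t')$. By induction on $j$, the squared coefficients in degree $j$ sum to $(\mathcal{L}^jE_{t'})_{t,t}\leq\rho^j/\sigma_0$. The norm bound above gives
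\begin{align}
\Vert\mathbf{U}_{t,t'}\Vert\leq A\rho_1^{\,t-t'},\qquad\rho_1<1.
\end{align}
Here and below, $A$ and $\rho_1$ depend only on $K$ and $\Gamma$, while constants in $O(\cdot)$ may depend on $L_0$.

Relabel time so that $u=0$. Since $|f_t(x)|\leq|x|$, Lemma~\ref{lem:frozen} gives $|\bm\mu_t|,|\mathbf{H}_t|=O(\delta)$ for $0<t\leq L_0$. This is the first claim. It also gives $b_t=f_t'(0)+O(\delta)$.

Let $S$ be the set of sites at which $|H_{t,i}|>\sqrt\delta$ for some such $t$. It has $O(\delta)N$ elements. Since $f_t$ is odd with bounded third derivative,
\begin{align}
\bm\mu_t=b_t\mathbf{H}_t+\mathbf{n}_t+O(\delta^2),\qquad \mathbf{n}_t=1_S\mathbf{n}_t,\qquad |\mathbf{n}_t|\leq2|1_S\mathbf{H}_t|.
\end{align}
Solving this recursion gives
\begin{align}\label{eq:duhamel}
\bm\mu_t=\mathbf{y}_t+\sum_{0<t'\leq t}\mathbf{U}_{t,t'}\mathbf{n}_{t'}+O(\delta^2),
\end{align}
where the homogeneous solution satisfies $|\mathbf{y}_t|\leq A\rho_1^t\delta$. Substitute \eqref{eq:duhamel} into $\mathbf{H}_t=\sum_k\mathbf{J}_k\bm\mu_{t-k}$. Each $\mathbf{n}_{t'}$ is then multiplied by a polynomial with no constant term. By \eqref{eq:sparse},
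\begin{align}
|1_S\mathbf{H}_t|\leq A\rho_1^t\delta+\delta\,\psi(\delta),
\end{align}
where $\psi(\delta)\to0$ as $\delta\to0$ at fixed $L_0$. Returning to \eqref{eq:duhamel}, we obtain $|\bm\mu_t|\leq A(t+1)\rho_1^t\delta+O(\delta\psi(\delta)+\delta^2)$. We choose $L_0$ large, and then $\delta_0$ small.
\end{proof}

\subsection{Iterating in time}

Consider two paths $\mathbf{s},\mathbf{s}'$ from $\mathbf{x}$ that coincide up to time $u$. Let $R_{t,t'}=\E_{\mathbf{x}}\langle\mathbf{s}_t-\bm\mu_t,\mathbf{s}'_{t'}-\bm\mu_{t'}\rangle$. This is the covariance of the conditional means given the common past, so $0\preceq R\preceq\hat C$. By Lemma~\ref{lem:frozen}, its limit satisfies $R=\Phi(\Gamma\star R)$ after time $u$. By \eqref{eq:schur} and Lemma~\ref{lem:decay}, the bound $R\preceq\hat C$ improves by a factor $\rho$ every $K$ steps. Hence
\begin{align}\label{eq:branch}
R_{t,t}\leq\rho^{(t-u)/K}+o(1).
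\end{align}
The same argument applies to two independent paths from the prompt, using the ordinary DMFT and uncentered overlaps. Increasing $\rho$ if necessary, it gives $|\bm\mu_t|^2\leq\rho^{t/K}+o(1)$ for the prompt.

Fix $\delta\leq\delta_0$. Enlarge $L$ to a multiple of $L_0$ with $\rho^{(L-K)/K}\leq\delta^2/4$. Call a context \emph{good} if $|\bm\mu_t|\leq\delta$ on $(L-K,L]$. The prompt is good. For any good $\mathbf{x}$, repeated use of Lemma~\ref{lem:stable} gives $|\bm\mu_t|\leq M_0\delta$ on $(L-K,3L]$, and $|\bm\mu_t|\leq\delta/2$ on $(2L-K,2L]$.

Let $\mathbf{x}'$ be the context reached after $L$ steps. For $t\in(L-K,L]$, \eqref{eq:branch} with $u=L$ gives
\begin{align}
\E_{\mathbf{x}}|\bm\mu_t(\mathbf{x}')|^2=|\bm\mu_{L+t}(\mathbf{x})|^2+R_{L+t,L+t}\leq\delta^2/2+o(1).
\end{align}
By Lemma~\ref{lem:conc}, $\mathbf{x}'$ is good except with exponentially small probability. Moreover, $\bm\mu$ and $\mathbf{H}$ are $O(\delta)$ on the relevant intervals, with constants independent of $L$. By Lemmas~\ref{lem:conc} and \ref{lem:frozen}, the overlaps on $(L,3L]$ satisfy \eqref{eq:dmft} to within $O(\delta)$, again except with exponentially small probability.

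Take a union bound over the contexts at the first $e^{cN}$ multiples of $L$, with $c$ sufficiently small. This covers all pairs of times greater than $L$ at lag at most $L$. The remaining pairs lie in the first $2L$ steps, which \eqref{eq:lln} covers. Since $\delta$ was arbitrary, Theorem~\ref{thm:long} follows. \qed

\section{Chaos and computation}

In both constructions below, we modify $V$ outside a bounded region so that it points inward on a large ball. We then rescale to apply Theorem~\ref{thm:main}.

\subsection{Proof of Corollary \ref{cor:chaos}}

We use Branicky's two-register method \cite{branicky} to iterate $f(x)=2\cos\pi x$. Take $m=1$. Let two coordinates have an attracting circle, on which the phase $\phi$ advances at unit speed. Let the other two obey
\begin{align}
\dot y=\Lambda\max(\cos\phi,0)\,[f(x)-y],\qquad \dot x=\Lambda\max(-\cos\phi,0)\,(y-x).
\end{align}
Start on the circle at $\phi=-\pi/2$, with $y=0$ and $x=a\in[-2,2]$. Let $x_n$ be the value of $x$ when $\phi=2\pi n$. For large $\Lambda$ and then small $\Delta$, the phase increases at a rate bounded below along every $\Delta$-orbit from this neighborhood. Moreover, $|x_0-a|\leq1/10$ and $|x_{n+1}-f(x_n)|\leq1/10$.

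The DMFT solution depends continuously on the prompt correlations at each finite time, so each $x_n$ is continuous in $a$. Suppose that $x_n$ crosses $[-1,1]$ as $a$ ranges over a closed interval. There is a closed subinterval on which $\sigma_nx_n$ stays in $[1/10,1]$ and attains both endpoints. Since $f(\pm1)=-2$ and $f(\pm1/10)>1.9$, the function $x_{n+1}$ crosses $[-1,1]$ on that subinterval. The resulting nested intervals have a common point, which gives the required prompt. \qed

\subsection{Proof of Corollary \ref{cor:tm}}

We may assume that the head moves at every step. Give each cell a tape symbol and one of three tags: idle, receiving a machine state, or sending a state in a given direction. Split each step of the machine into three updates. A receiving cell with idle neighbors applies the transition table and becomes a sender, unless the machine has halted. Its neighbor in the chosen direction becomes a receiver. The sender, seeing this, becomes idle.

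This is a nearest-neighbor rule. During a computation, at most one cell is enabled to change, and consecutive updates occur at different cells. Since the tags cycle, no update $a\to b$ has a reverse.

Represent the cell symbol $a$ by the basis vector $e_a$, and use the maximum norm. For each update $a\to b$, surround the segment $[e_a,e_b]$ by a tube of radius $0.01$. Choose a bounded continuous map $\Theta_0$ that equals $e_a$ within $0.05$ of each $e_a$. On the tube, let it equal $e_a$ for $z_b\leq0.1$ and $e_b$ for $z_b\geq0.2$, and interpolate linearly. This is consistent, because distinct tubes meet only within $0.05$ of a common vertex.

Let $\psi_a$ be a cutoff equal to one within $0.01$ of $e_a$, and zero beyond $0.02$. Let $\tilde\psi_a$ be a similar cutoff with radii $0.3$ and $0.4$. Set $V=\Theta-z$, where
\begin{align}
\Theta(z',z,z'')=\Theta_0(z)+\sum\psi_{a'}(z')\tilde\psi_a(z)\psi_{a''}(z'')\,[e_b-\Theta_0(z)],
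\end{align}
and the sum runs over updates $a\to b$ with neighbors $a',a''$.

Take $\Delta$ small. Suppose that the cell updated last is within $0.02$ of its vertex, and all others are within $0.01$ of theirs. Until the enabled cell comes within $0.02$ of its new vertex $e_b$, every other cell has $\Theta$ equal to its own vertex. After one unit of time, all of these cells are therefore within $0.01$ of their vertices. The enabled cell has $\Theta\in[e_a,e_b]$, so it stays in its tube and cannot arrive during that first unit. Afterward it has $\Theta=e_b$, and it arrives within five more units. This restores the hypothesis.

Rounding each cell to its nearest vertex thus displays the computation along every $\Delta$-orbit from the initial configuration. Each machine step takes at most $18$ units of time, and Theorem~\ref{thm:main} completes the proof. \qed

\end{document}
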